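# FEDERATED BANDITS WITH UNCOORDINATED EXPLORATION: A SHORT PROOF OF A CORRECTED REGRET BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a federated multi-armed bandit (FMAB), agents with different reward distributions look for the arm that is best on average. Yan, Xiao, Chen and Tajer proposed the FedUCB-UE algorithm for this problem. They stated an $\mathcal O(\log T)$ regret bound, assuming that the agents sample each non-optimal arm about equally often. This paper shows that **their theorem is false as stated, so it cannot be proved at full strength**. Its explicit inequality fails for constant rewards, and its hypothesis allows regret as large as $T^{1/2-o(1)}$. We prove a corrected theorem for the same algorithm, using one maximal inequality and one counting argument. When the hypothesis is placed on the optimal arm instead, the logarithmic bound holds, with leading constant 18 in place of 32. We also characterize the instances on which the regret is logarithmic.

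***Index Terms***— Federated learning, multi-armed bandit, upper confidence bound, maximal inequality

## 1. INTRODUCTION

A multi-armed bandit learner must balance sampling uncertain arms against playing the arm that looks best. The upper confidence bound (UCB) rule [1] does so by adding a confidence radius to each sample mean. Its analysis rests on the optimal arm rarely being underestimated by more than this radius.

Federation makes that property harder to secure. The global estimate averages local means whose sample sizes differ, depend on the data, and are reported late. FedUCB-UE [2] computes its radius from the largest of these sample sizes, and its published analysis relies on a conjecture that they stay comparable. We first recall the work on which our treatment draws.

### 1.1. Related Works

**FMAB.** Gossip-UCB [3] forces lagging agents to explore by tracking a maximal pull counter, and PF-UCB [4] explores in coordinated phases. The closest work is [2]. Its proof sketch uses four cases, a variance bound with two regimes, and a separate count of forced pulls. We know of no other proof of its theorem and no earlier correction.

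**Analysis of UCB.** Comparing indices with a fixed level just below the best mean is standard [5], [6, Ch. 8]. Our Lemma 1 is an elementary relative of the inequalities for sums of deviations in [7, 8]. Its use of stochastic domination follows Magureanu *et al.* [7].

**Failure modes of UCB.** Our counterexamples adapt three known effects: the additive cost of delay [9, 10], the negative bias of adaptively collected means [11, 12], and the polynomial regret caused by too small a radius [13, 14].

### 1.2. Our Contribution

**C1)** We give a short, complete proof of a corrected regret bound. It follows the largest pull counter of each arm. Forced pulls then need no accounting, and non-optimal arms need no conjecture.

**C2)** We show that the regret is $\mathcal O(\log T)$ exactly when the counters of the optimal arm are unbalanced for $\mathcal O(\log T)$ rounds in expectation.

**C3)** We disprove [2, Theorem 1] by three examples that satisfy its hypotheses, one for each new feature of the corrected bound.

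## 2. PRELIMINARIES

There are $N$ agents and $M\ge2$ arms. The successive rewards of agent $i$ from arm $m$ are i.i.d. with mean $\mu_{i,m}$, and these $NM$ sequences are independent. Each such reward $X$ is 1-sub-Gaussian, that is, $\mathbb E e^{\lambda(X-\mu_{i,m})}\le e^{\lambda^2/2}$ for all real $\lambda$. Let $\xi_{i,m}(n)$ be the average of the first $n$ rewards in the sequence, minus $\mu_{i,m}$.

The global means are $\mu_m\triangleq\frac1N\sum_i\mu_{i,m}$. Arm 1 is optimal, and $\Delta_m\triangleq\mu_1-\mu_m>0$ for $m\neq1$ (the sign is misprinted in [2]). Let $n_{i,m}(t)$ count the pulls of arm $m$ by agent $i$ through round $t$, including one initial pull, and let $\widehat X_{i,m}(t)$ be the corresponding sample mean. The regret of [2] equals

$$R(T)=\sum_{i=1}^N\sum_{m\ne1}\Delta_m\,\mathbb E[n_{i,m}(T)-1].\tag{1}$$

We use two classical inequalities [6].

- *Ville:* a nonnegative supermartingale started at 1 ever reaches $z>0$ with probability at most $1/z$.
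- *Hoeffding:* an average of $n$ independent variables in an interval of length $a$ differs from its mean by at least $x$ with probability at most $2e^{-2nx^2/a^2}$.

## 3. FEDUCB-UE ALGORITHM

Section 3.1 restates the algorithm of [2], and Section 3.2 records two properties of its counters.

### 3.1. FedUCB-UE Algorithm

Communication takes place every $E\ge M$ rounds. Write $\tau(t)\triangleq E\lfloor t/E\rfloor$, and call the rounds $rE+1,\dots,(r+1)E$ a *block*.

**Phase 1. Initialization.** At time 0, every agent samples every arm once and reports to the server.

**Phase 2. Local exploration.** Define

$$n_m(t)\triangleq\max_j n_{j,m}(\tau(t)),\qquad h_m(t)\triangleq\max\{n_m(t)-2,1\},$$

$$B_{i,m}(t)\triangleq\frac1N\Big(\widehat X_{i,m}(t)+\sum_{j\ne i}\widehat X_{j,m}(\tau(t))\Big).$$

In round $t\geq 1$, agent $i$ forms the set $S_i(t)\triangleq\{m:En_{i,m}(t-1)<n_m(t-1)\}$. If it is nonempty, the agent pulls a random arm from it, and we call the pull *forced*. Otherwise the agent maximizes the index

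$$\mathsf{UCB}_{i,m}(t)\triangleq B_{i,m}(t-1)+\sqrt{\frac{8\log t}{Nh_m(t-1)}}.\tag{2}$$

The radius in [2, Eq. (4)] is a minimum of two terms. The second is undefined when $n_m\le2$, and (2) then takes the first.

**Phase 3. Communication.** After each block, the server broadcasts $n_m$ and the average of the local means of each arm.

### 3.2. Properties of the Counter Value

**(P1)** *A forced pull never increases $\max_j n_{j,m}$.* Indeed, the agent making it is strictly behind the maximum.

**(P2)** *For all $j,m,t$, we have $n_{j,m}(\tau(t))\ge n_m(t)/E-1$. Since counters are at least 1, also $n_{j,m}(\tau(t))\ge n_m(t)/(2E)$.*

This holds at time 0. If it holds at a communication time $\tau$, then one pull removes an arm from $S_j$ for the rest of the next block. As $M\le E$, the block has room for all these pulls. Hence $n_{j,m}(\tau+E)\ge n_m(\tau)/E\ge n_m(\tau+E)/E-1$.

## 4. THEORETICAL GUARANTEE

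Section 4.1 describes the published claim. Section 4.2 states the corrected bound, and Section 4.3 proves it.

### 4.1. The conjecture and the published claim

Let

$$D_{i,m}(t)\triangleq\{n_{i,m}(t)\ge n_m(t)/2-1\},\qquad q_{i,m}\triangleq\sum_{t\ge1}\mathbb P\{D^{\rm c}_{i,m}(t)\}.$$

Conjecture 1 of [2] is the assumption that the instance has $q_{i,m}<\infty$ for all $i$ and all $m\ne1$. Under it, [2, Theorem 1] asserts

$$R(T)\le\sum_{i=1}^N\sum_{m\ne1}\Delta_m\Big(\max\Big\{\frac{32\log T}{N\Delta_m^2},1\Big\}+\frac{\pi^2}3+2q_{i,m}\Big(\frac1E+1\Big)+1\Big).\tag{3}$$

The sketch of (3) has three gaps. It overlooks that the counter in the radius can be a block out of date. It treats data-dependent sample sizes as fixed. It also charges underestimation of arm 1 to $q_{i,m}$ with $m\ne1$.

The relevant quantity concerns arm 1. Call round $t$ *balanced* if $D_{j,1}(\tau(t-1))$ holds for every $j$. Let $Q(T)$ be the expected number of unbalanced rounds among $1,\dots,T$. Then

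$$Q(T)\le E\sum_j q_{j,1}.\tag{4}$$

When $E=2$, (P2) shows that $Q(T)$ and all $q_{i,m}$ vanish.

### 4.2. Regret Bound

**Theorem 1** *Let $E\ge M$. For every instance, every tie-breaking rule and every $T\ge1$,*

$$R(T)\le\sum_{m\ne1}\left(\frac{18\log T+192(E+3)4^N}{\Delta_m}+N\Delta_m\big(E+1+Q(T)\big)\right).\tag{5}$$

*Conversely, $R(T)\ge\frac14Q(T)\min_{m\ne1}\Delta_m$.*

Thus $R(T)=\mathcal O(\log T)$ if and only if $Q(T)=\mathcal O(\log T)$. Suppose the conjecture is assumed for arm 1 alone. Then $Q$ is bounded by (4), and since $18<32$, inequality (3) holds verbatim for all sufficiently large $T$.

We have not optimized the constants in (5). However, Section 5 shows that even under Conjecture 1 of [2], a term linear in $E$ is needed, $4^N$ cannot be replaced by a polynomial, and $Q(T)$ cannot be dropped.

### 4.3. Proof

We handle the random sample sizes by giving each agent its worst one. For real $k>0$, let

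$$W_m^\pm(k)\triangleq\frac1N\sum_{j=1}^N\ \sup_{n\ge k}\ \max\{\pm\xi_{j,m}(n),0\}.$$

This is nonincreasing in $k$. It bounds $\pm(B_{i,m}-\mu_m)$ whenever every local mean in $B_{i,m}$ uses at least $k$ samples.

**Lemma 1** *For $x>0$ and either sign, $\mathbb P\{W_m^\pm(k)>x\}\le4^Ne^{-3Nkx^2/8}$.*

*Proof.* Let $w_j$ be the $j$th supremum. If $w_j>x$, the supermartingale $\exp(\pm xn\xi_{j,m}(n)-nx^2/2)$ exceeds $e^{kx^2/2}$ at some $n$. Ville's inequality gives $\mathbb P\{w_j>x\}\le e^{-kx^2/2}$ for every $x>0$. So $kw_j^2/2$ is stochastically dominated by a standard exponential variable, and $\mathbb Ee^{3kw_j^2/8}\le4$. The $w_j$ are independent and $NW_m^\pm(k)^2\le\sum_jw_j^2$, so Markov's inequality finishes the proof. ∎

*Proof of Theorem 1.* Fix $m\ne1$, and set

$$\epsilon\triangleq\frac{\Delta_m}6,\qquad L\triangleq\frac{18\log T}{N\Delta_m^2},\qquad c\triangleq\frac{3N\epsilon^2}{16}=\frac{N\Delta_m^2}{192}.$$

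Let $H$ be the number of integers $h\ge1$ with $W_m^+(h/(2E))>\epsilon$. Call round $t$ *bad* if $\mathsf{UCB}_{i,1}(t)<\mu_1-\epsilon$ for some $i$, and let $F$ count the bad rounds up to $T$.

**Counting.** Suppose $\max_jn_{j,m}$ increases in a round $t\le T$ that is not bad, and put $h=h_m(t-1)$. By (P1), some agent $i$ chose $m$ by its index. With (P2), this gives

$$5\epsilon\le\mathsf{UCB}_{i,m}(t)-\mu_m\le W_m^+\Big(\frac h{2E}\Big)+\sqrt{\frac{8\log T}{Nh}}.$$

Either the first term exceeds $\epsilon$, so that $h\le H$ by monotonicity, or the second is at least $4\epsilon$, so that $h\le L$. After this round the maximum is at most $n_m(t-1)+E\le h+2+E$. Each bad round adds at most one to it. Therefore

$$\max_jn_{j,m}(T)\le L+H+E+2+F.\tag{6}$$

**Expectations.** Lemma 1 gives $\mathbb EH\le4^N\sum_{h\ge1}e^{-ch/E}\le4^NE/c$.

In a balanced round $t$, every local mean in $B_{i,1}(t-1)$ uses at least $h_1(t-1)/2$ samples. If the round is also bad, then $W_1^-(h/2)>\epsilon+\sqrt{8\log t/(Nh)}$ for some integer $h\geq1$. The square of the right side is at least $\epsilon^2+8\log t/(Nh)$, so Lemma 1 gives

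$$\mathbb EF\le Q(T)+4^N\sum_{t\ge1}t^{-3/2}\sum_{h\ge1}e^{-ch}\le Q(T)+3\cdot4^N/c.$$

Substituting both estimates into (6) and (1) proves (5).

**Converse.** Let $t\le T$ be the last unbalanced round, if there is one, and put $\tau=\tau(t-1)$. The first block is balanced, so $\tau\ge E$ and $t\le2\tau$. Some agent has $n_{j,1}(\tau)<(\tau+1)/2-1$, and has thus made at least $\tau/2\ge t/4$ non-optimal pulls in rounds $1,\dots,\tau$. There are at most $t$ unbalanced rounds up to $T$. Taking expectations completes the proof. ∎

## 5. COUNTEREXAMPLES

The proof of Theorem 1 does not use this section. Each model below has $M=2$, satisfies Conjecture 1 of [2], and violates (3). We write $\Delta=\Delta_2$.

The setting of [2] also asks for distinct local means. To meet this, add $i$ to every reward of agent $i$. All indices shift equally, so the actions and the regret are unchanged.

### 5.1. Model 1: the cost of delay

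Let $N=2$ and $E\ge5$. Arm 1 always pays 1 and arm 2 always pays 0. No ties occur, because $\log t$ is zero or transcendental. The agents therefore act identically, and every $q_{i,m}$ is zero.

In the first block the radii are equal, so both agents play arm 1. In the second block $h_1=E-1$ and $h_2=1$. The radii differ by $2\sqrt{\log t}\,(1-(E-1)^{-1/2})>1$, so both agents play arm 2 throughout. Hence $R(2E)=2E$.

For $E=1000$ this gives $R(2000)=2000$, whereas (3) asserts

$$R(2000)\le2\,(16\log2000+\pi^2/3+1)<252.$$

### 5.2. Model 2: the cost of adaptive sample sizes

Let $E=2$, so that $Q$ and all $q_{i,m}$ vanish. Let $N$ be a large multiple of 3, and let $\Delta=1/(4N)$. Arm 1 is Bernoulli$(2/3)$, and arm 2 always pays $2/3-\Delta$.

With probability at least $1/(N+1)$, exactly $2N/3$ initial rewards of arm 1 equal 1, since this is the binomial mode. All agents then play arm 1 in round 1. An agent switches in round 2 exactly when its first two rewards from arm 1 were $(1,0)$.

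Define $Z_i=1/2$ if agent $i$'s sequence for arm 1 begins with $(1,0)$. Otherwise let $Z_i$ be the average of its first three terms. On the event above, $\widehat X_{i,1}(2)=Z_i$. Unconditionally, the $Z_i\in[0,1]$ are i.i.d. with

$$\mathbb EZ_i=\frac23+\frac29\Big(\frac12-\frac59\Big)=\frac23-\frac1{81}.$$

By Hoeffding's inequality, their average exceeds $2/3-1/100$ with probability exponentially small in $N$. So, with probability at least $1/(2N)$, after round 2 the global estimate of arm 1 is at most $2/3-1/100$ and its counters all lie in $\{2,3\}$.

With these counters, arm 1 is not forced. Its radius is at most $1/200$ up to $T=\lfloor e^{N/320000}\rfloor$, so it is not pulled again by then. Thus $R(T)\ge(T-2)/(8N)$. This is exponential in $N$, although $1/\Delta$ and $\log T$ are $\mathcal O(N)$.

### 5.3. Model 3: polynomial regret under the conjecture

Let $N=2$, $E=65$, $a=10^{-4}$, $\Delta=a^3$, $\lambda=30/\Delta$ and $\eta=e^{-\lambda^2/2}$.

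- Arm 2 pays $-a$, called a *loss*, with probability $a$, and pays 0 otherwise. Thus $\mu_2=-a^2$.
- Arm 1 pays $\mu_1=\mu_2+\Delta$. For agent 2 only, a standard Gaussian is added with probability $\eta$.

All rewards are 1-sub-Gaussian, and the radius in round $s$ is $2\sqrt{\log s/h_m(s-1)}$.

**Proposition 1** *In this fixed instance, $q_{1,2}$ and $q_{2,2}$ are finite, but $R(T)\ge T^{1/2-o(1)}$.*

*Proof.* **Regret.** Put $y=1+\sqrt{\log T}$. Consider the event that both initial rewards of arm 2 are losses, agent 2's first reward from arm 1 is $\mu_1$, and its second is at most $\mu_1-y$. It has probability $T^{-1/2-o(1)}$.

On this event, agent 1 plays arm 1 throughout the first block, while agent 2 leaves it after round 1. The counters of arm 1 are then 66 and 2, so it is not forced. Through round $T$, its index is at most

$$\mu_1-y/4+2\sqrt{(\log T)/64}=\mu_1-1/4<-a.$$

It is therefore not pulled again by time $T$, which proves the regret bound.

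**A typical event.** Let $d(s)=|n_{1,2}(s)-n_{2,2}(s)|$, which also equals $|n_{1,1}(s)-n_{2,1}(s)|$. Fix a large multiple $t$ of $E$. We show that $d(t)\le n_2(t)/2$ with probability $1-\mathcal O(t^{-2})$. That inequality implies $D_{j,2}(s)$ for both $j$ and all $t\le s<t+E$, so this will prove $q_{j,2}<\infty$.

With probability $1-\mathcal O(t^{-2})$, the following hold for both $j$ and all $n\le t+1$:

(a) $|\xi_{j,2}(n)|\le a\sqrt{2\log t/n}$;

(b) $|\xi_{j,1}(n)|\le\Delta/10$ if $n\ge\log t$;

(c) agent $j$'s $n$th reward from arm 1 is within $\log t$ of $\mu_1$.

Here (a) follows from Hoeffding's inequality and (c) from the Gaussian tail. For (b), the moment generating function of the noise is at most 2 at $\pm\lambda$, so the failure probability for a given $n$ is at most $2\cdot2^ne^{-3n}\le2e^{-2n}$.

Assume (a)–(c), and put $\ell=\log t/\Delta^2$. By (P2), for $s\le t$:

(d) the local means in $B_{i,2}(s)$ are within $\frac1{60}\sqrt{\log t/n_2(s)}$ of $\mu_2$;

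(e) for either $m$, the local means in $B_{i,m}(s)$ are within $\Delta/10$ of $\mu_m$ if $n_m(s)\ge\ell/36$.

These imply $n_2(t)\ge\ell$. Otherwise, in every round of $(t/2,t]$, arm 1 is unforced and has index at most $\mu_2+1.1\Delta+o(1)$. By (d), arm 2 has index at least $\mu_2+1.9\Delta$. It would be pulled at least $t/2>\ell$ times, a contradiction.

**Arm 2 is played in runs.** Consider only blocks ending by time $t$. Call a block *late* if $n_1,n_2\ge\ell/36$ at its start. Call it *active* if some agent chooses arm 2 by its index during it. We claim that if a late active block and its successor contain no loss, then both agents play arm 2 throughout the successor.

Let agent $i$ choose arm 2 by its index in round $s$ of the first of these blocks, and put $n=n_2(s-1)$. By (e), the radius of arm 2 is at least $0.8\Delta$. Hence

$$\ell/36\le n\le7\log s/\Delta^2,$$

so $s\ge t^{1/252}$ and $n\le7\ell$. During both blocks, the counters of arm 1 are therefore $s-\mathcal O(\log t)$. Arm 1 is unforced, and by (c) all its indices in these blocks lie within $o(1/\log t)$ of one another.

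By (e), the local means of arm 2 are at most $-a^2/2$. Without losses they can only rise, and the pull in round $s$ raises one of them by at least $a^2/(2(n+E))$. The next communication lowers the radius by at most $E\sqrt{\log t}\,(n-2)^{-3/2}\le7E\Delta/n$. Every index of arm 2 in the successor thus exceeds $\mathsf{UCB}_{i,2}(s)$ by at least

$$\frac{a^2}{4(n+E)}-\frac{7E\Delta}n\ge\frac{a^2}{6n}\ge\frac{a^2}{42\ell}.$$

This has order $1/\log t$, which proves the claim. The successor is then active and leaves $d$ unchanged.

**Counting losses.** At communication times, $d\le\min\{n_1,n_2\}$. So $d\le\ell/36+E$ at the start of the first late block, or at time $t$ if there is none. All subsequent blocks are late. By (P1), inactive blocks do not increase $d$.

Suppose a late active block, other than the first such block, increases $d$. By the claim, the preceding active block or its successor contains a loss. Each loss is charged at most twice in this way.

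By (e), both local means of arm 2 at time $t$ are at least $-2a^2$. There have therefore been at most $4a\,n_2(t)$ losses in total. Since $n_2(t)\ge\ell$, for large $t$ we obtain

$$d(t)\le\ell/36+2E+8Ea\,n_2(t)\le n_2(t)/2.\qquad∎$$

## 6. CONCLUSIONS

The published guarantee for FedUCB-UE fails both as an explicit inequality and as a growth rate. Following the largest pull counter gives a short proof of a corrected bound with a smaller leading constant. Logarithmic regret is equivalent to a balance condition on the optimal arm alone. That condition is automatic for $E=2$ and can fail for $E=65$. We leave open the largest $E$ for which it always holds.
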